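# Analysis of Variational Bayesian Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational Bayesian (VB) solution of fully observed matrix factorization is known to be a reweighted singular value decomposition. The same approximation is widely applied to tensors, but there the solution has been accessible only through local search. This paper extends the analytic solution to every order. We bound the free energy of an arbitrary tensor from below through the singular values of any unfolding. The bound is attained whenever the surviving singular components have tensor rank one, which covers all matrices and all orthogonally decomposable tensors. The resulting weights obey a James-Stein rule whose constant is the sum of all dimensions except the smallest. For a sufficiently strong, nearly orthogonal signal in Gaussian noise, the same formula holds up to an error that does not grow with the dimensions. Oppenheim's inequality and the Gel'fand-Naimark theorem are our main tools.

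## 1 Introduction

Variational Bayesian (VB) matrix factorization was developed for collaborative filtering in the papers [1, 2]. Nakajima and Sugiyama [3] explained its resistance to overfitting. Their Theorem 1 states that the VB estimator keeps the singular vectors of a fully observed matrix and applies *positive-part James-Stein (PJS) shrinkage* [4] to the singular values, with a correction for which they give bounds. The paper [5] determined the weights exactly and removed the assumption that the columns of the factors are independent. The paper [6] gave a simple closed form. The fully observed matrix problem is thus solved.

Much less is known for arrays with three or more modes. The paper [5] names tensor factorization as an extension that its method does not cover. VB algorithms for the *canonical polyadic (CP)* model [7] are in common use [8], and the Bayes generalization error of this model has been bounded [9]. However, we know of no result that identifies the global minimizer of its VB free energy. A matrix product $BA^\top$ is unchanged by $(A,B)\mapsto(AT,BT^{-\top})$, and this freedom can be used to diagonalize the posterior. The CP model of order three or more has no such symmetry.

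In this paper, we extend Theorem 1 of [3], in the sharp form of [5, 6], to tensors of every order. We first obtain the global VB posterior when the surviving singular components of some unfolding have tensor rank one (Theorem 1). We assume only that the factor matrices are independent of each other, and allow any number of components and any column-wise prior variances. The key is an inequality that holds for every such posterior (Theorem 2). We then treat noisy observations, which generally lack this structure, and show that the formula remains correct up to a dimension-free error (Theorem 3).

## 2 Probabilistic Approach to Tensor Factorization

In this section, we set up the model and summarize the results that are closest to ours.

### 2.1 Formulation

Let $N\ge2$ and $M_1\le\dots\le M_N$. We observe $Z\in\mathbb R^{M_1\times\cdots\times M_N}$ and model it as

$$Z=X+\mathcal E,\qquad X=\sum_{h=1}^H c_h\,\boldsymbol a_{1h}\otimes\cdots\otimes\boldsymbol a_{Nh},\tag{1}$$

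where $H\ge1$ and $c_1\ge\dots\ge c_H>0$. The entries of $\mathcal E$ are independent and standard normal. So are the entries of $A_n=(\boldsymbol a_{n1},\dots,\boldsymbol a_{nH})\in\mathbb R^{M_n\times H}$ under the prior $\phi_n$.

This normalization loses nothing. Prior variances $c_{nh}^2$ for the columns correspond to $c_h=\prod_nc_{nh}$, and a noise variance $\sigma^2$ is handled by dividing $Z$ and $c_h$ by $\sigma$. The VBM-step of [3] is the case $N=2$, $H=M_1$, $c_h=c_ac_b/\sigma$.

We write $\|\cdot\|$ for the Frobenius norm, $\bullet$ for the Hadamard product, and $s_h(\cdot)$ for the $h$-th largest singular value, taken to be zero beyond the rank. A *unit rank-one tensor* is a product $\Omega=\boldsymbol\omega_1\otimes\cdots\otimes\boldsymbol\omega_N$ of unit vectors, and $\|Z\|_{\rm op}=\max_\Omega\langle Z,\Omega\rangle$. A *split* is a nonempty proper subset $\mathcal I$ of the modes. The *unfolding* $Z_{(\mathcal I)}$ is the matrix whose rows are indexed by the modes in $\mathcal I$ and whose columns are indexed by the other modes.

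### 2.2 Variational Bayes (VB) Estimation

Up to an additive constant, twice the free energy is

$$F(r|Z)=\mathbb E_r\|Z-X\|^2+2\sum_{n=1}^N\mathrm{KL}(r_n\|\phi_n).\tag{2}$$

A *VB posterior* is a global minimizer of $F$ over all distributions of the form

$$r(A_1,\dots,A_N)=\prod_{n=1}^N r_n(A_n).\tag{3}$$

One always exists (Appendix B). Its mean $\widehat X=\mathbb E_rX$ is a *VB estimator*. The paper [3] uses the smaller, column-wise independent class

$$r(A_1,\dots,A_N)=\prod_{n,h}r_{nh}(\boldsymbol a_{nh}).\tag{4}$$

### 2.3 Known Solutions

**Matrices:** For $N=2$, the papers [5, 6] showed that the VB estimator replaces the $h$-th singular value $\gamma_h>0$ of $Z$, $h\le H$, by

$$\widehat\gamma_h=\max\left\{0,\ \gamma_h-\frac{M_1+M_2+\sqrt{(M_2-M_1)^2+4\gamma_h^2/c_h^2}}{2\gamma_h}\right\}.\tag{5}$$

**Tensors with a Singular Value Decomposition (SVD):** A tensor $\sum_h\gamma_h\Omega_h$ is *orthogonally decomposable* if the factors of the $\Omega_h$ are orthonormal in every mode. More generally, it is *strongly two-orthogonal* if this sum unfolds to a matrix SVD for some split [10, 11]. For example, orthonormality in two modes suffices, whatever the other factors are. The paper [10] showed that truncating such a sum gives a best low-rank approximation in least squares. Perturbations of orthogonally decomposable tensors were studied in [12, 13].

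## 3 Analysis of the VB Approach

Unlike the least-squares problem, the VB problem does not reduce to its matrix version by unfolding, because products of Gaussian factors are not Gaussian. In this section, we first derive the exact solution and then study noisy observations. All proofs are in the Appendix. Let

$$K=\sum_{n=2}^NM_n,\qquad K_2=\sum_{2\le n<k\le N}M_nM_k .$$

For a matrix, $K$ is the larger dimension, as in [3], and $K_2=0$.

### 3.1 Regularization Properties of VB

**Analytic Solution:** We begin by defining the shrinkage rule. For $c>0$ and $u\ge0$, let $z=z_c(u)$ be the unique root in $(0,u+M_1)$ of

$$z=c^2\prod_{n=1}^N(u+M_n-z).\tag{6}$$

Put $\beta_n=1-z/(u+M_n)$ and

$$\Gamma_c(u)=\sqrt{\frac{u^2}{z}\prod_{n=1}^N\Big(1+\frac{M_n}u\Big)},\qquad \Psi_c(u)=Nu-(N-1)z-\sum_{n=1}^NM_n\log\beta_n.\tag{7}$$

For $N\ge3$, let $\underline u$ be the unique positive root of $\Psi_c(u)-\Psi_c(0)=2u$. For $N=2$, let $\underline u=0$ and define $\Gamma_c(0)$ by continuity. The *VB threshold* is $\underline\gamma_c=\Gamma_c(\underline u)$, and the rule is

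$$\eta_c(\gamma)=\begin{cases}0&(\gamma\le\underline\gamma_c),\\ u/\gamma,\ \text{ where }u>\underline u\text{ solves }\Gamma_c(u)=\gamma&(\gamma>\underline\gamma_c).\end{cases}\tag{8}$$

Appendix A shows that these roots exist and are unique. Eliminating $z$ turns $\Gamma_c(u)=\gamma$ into the algebraic equation

$$c^2\gamma^2u^{N-2}\prod_{n=1}^N\left(1-\frac{\prod_{k\ne n}(u+M_k)}{\gamma^2u^{N-2}}\right)=1,\tag{9}$$

in which every bracket is required to be positive. At a solution, the $n$-th bracket equals $\beta_n$.

Our main result is the following:

**Theorem 1.** *Let $Z$ be any tensor and $\mathcal I$ any split. Let $\gamma_h=s_h(Z_{(\mathcal I)})$, and for $h\le H$ let $\widehat\gamma_h=\eta_{c_h}(\gamma_h)$ and $u_h=\gamma_h\widehat\gamma_h$. Then every $r$ of the form (3) satisfies*

$$F(r|Z)\ge\|Z\|^2+\sum_{h=1}^H\{\Psi_{c_h}(u_h)-2u_h\}.\tag{10}$$

*Suppose that $Z_{(\mathcal I)}$ has an SVD in which, whenever $\widehat\gamma_h>0$, the $h$-th term is the unfolding of $\gamma_h\Omega_h$ for a unit rank-one tensor $\Omega_h=\boldsymbol\omega_{1h}\otimes\cdots\otimes\boldsymbol\omega_{Nh}$. Then equality holds in Eq.(10) for*

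$$r=\prod_{n,h}\mathcal N_{M_n}\big(\boldsymbol a_{nh};\sqrt{u_h\beta_{nh}}\,\boldsymbol\omega_{nh},\ \beta_{nh}I_{M_n}\big),\qquad\beta_{nh}=1-\frac{z_{c_h}(u_h)}{u_h+M_n},\tag{11}$$

*where the means are zero if $\widehat\gamma_h=0$. Hence this $r$ is a VB posterior, and*

$$\widehat X=\sum_{h:\,\widehat\gamma_h>0}\widehat\gamma_h\Omega_h.\tag{12}$$

*This is the only VB estimator provided that, for all $h\le H$, we have $\gamma_h\ne\underline\gamma_{c_h}$, and $\gamma_h>\gamma_{h+1}$ whenever $\widehat\gamma_h\ne\widehat\gamma_{h+1}$ (with $\widehat\gamma_{H+1}=0$).*

*Moreover, every nonzero weight satisfies*

$$\widehat\gamma_h=\Big(1-\frac K{\gamma_h^2}\Big)\gamma_h-\Delta_h,\qquad0<\Delta_h\le\frac1{c_h^{2/N}\,\widehat\gamma_h^{\,1-2/N}}+\frac{K_2}{\gamma_h\widehat\gamma_h^2}.\tag{13}$$

For $N=2$, the hypothesis always holds and Eq.(9) gives Eq.(5). The theorem therefore contains the known solution. For $N\ge3$, it applies in particular to every strongly two-orthogonal tensor. Since Eq.(11) has the form (4), column-wise independence costs nothing for these tensors.

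**Unfolding Inequality:** Theorem 1 comes from a statement that does not involve the observation. Let $\ell_n(q)=q-M_n-M_n\log(q/M_n)$. For $x\ge0$, define

$$\psi_c(x)=\min\Big\{c^2\prod_nq_n+\sum_n\big[\ell_n(q_n)-M_n\log(1-p_n)\big]\ :\ c^2\prod_nq_np_n=x^2\Big\},\tag{14}$$

where $q_n>0$ and $0\le p_n<1$. This is the cost of a single component whose mean has norm $x$. The variable $q_n$ is the second moment of its $n$-th factor, and $p_n$ is the share of that moment due to the mean.

**Theorem 2.** *For every $r$ of the form (3) with finite divergences, and for every split $\mathcal I$, the mean $\widehat X=\mathbb E_rX$ satisfies*

$$\mathbb E_r\|X\|^2+2\sum_{n=1}^N\mathrm{KL}(r_n\|\phi_n)\ \ge\ \sum_{h=1}^H\psi_{c_h}\big(s_h(\widehat X_{(\mathcal I)})\big).\tag{15}$$

Thus, neither oblique means nor correlations between components can produce a given spectrum more cheaply than independent orthogonal components do.

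**Regularization Mechanism of VB:** Theorem 1 exhibits three effects.

First, there is PJS shrinkage with the constant $K$. This constant is a sum of dimensions, although the sides of the unfolded matrix are products of dimensions.

Second, the first term in the bound on $\Delta_h$ is the derivative of $\frac N2(x/c_h)^{2/N}$ at $\widehat\gamma_h$. This is the penalty that maximum a posteriori estimation puts on a component of norm $x$. For $N=2$, it is the trace-norm effect found in [3].

Third, the rule is discontinuous exactly when $N\ge3$. A component then enters with the positive weight $\underline u/\underline\gamma_c$.

The first and third effects persist under the flat prior. As $c\to\infty$, we have $z_c(u)\to u+M_1$, and the equations for $u$ and $\underline u$ become

$$\gamma^2=u\prod_{n\ge2}\Big(1+\frac{M_n}u\Big),\qquad\underline u=\sum_{n\ge2}M_n\log\Big(1+\frac{\underline u}{M_n}\Big).$$

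For an $M\times M\times M$ tensor, they give a threshold of about $2.22\sqrt M$, at which the weight jumps to about $1.13\sqrt M$.

**Arbitrary Observations:** Some hypothesis on $Z$ is needed for an easily computed solution. For $H=1$, the mean has rank at most one, so Theorem 2 and Lemma 1 (Appendix A) show that $\eta_{c_1}(\|Z\|_{\rm op})\,\Omega$ is a VB estimator whenever $\Omega$ attains $\|Z\|_{\rm op}$. Above the threshold, every VB estimator has this form. Finding one therefore requires a best rank-one approximation, which is NP-hard already for $N=3$ [14].

Nevertheless, in the class (4) the rule $\eta_c$ governs every tensor and every $H$. Let $\widehat X_h$ be the mean of the $h$-th component at a minimizer over that class, and let $Z_h=Z-\sum_{k\ne h}\widehat X_k$. With the other components fixed, $F$ is the one-component free energy of $Z_h$ plus a constant. Hence $\|\widehat X_h\|=\eta_{c_h}(\|Z_h\|_{\rm op})$ unless $\|Z_h\|_{\rm op}$ equals the threshold.

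### 3.2 Generalization Properties of VB

Here, we return to the class (3) and let $Z$ be random. Noise generally destroys the hypothesis of Theorem 1 when $N\ge3$, but we show that the conclusion survives.

**VB Solution for a Noisy Tensor:** For a tuple $w=(\boldsymbol w_1,\dots,\boldsymbol w_N)$ of unit vectors, let $Z[w]_n\in\mathbb R^{M_n}$ be the contraction of $Z$ with all of them except $\boldsymbol w_n$. The *power iteration* replaces every $\boldsymbol w_n$ by $Z[w]_n/\|Z[w]_n\|$. A fixed point gives a *singular pair* $(\gamma,\Omega)$ of $Z$, where $\Omega=\bigotimes_n\boldsymbol w_n$ and $\gamma=\langle Z,\Omega\rangle$.

Assume that $Z=X^*+\mathcal E$, where the fixed signal $X^*$ satisfies

$$\|X^*-X^\circ\|\le b\le\sqrt K,\qquad X^\circ=\sum_{h=1}^{H^*}\gamma^\circ_h\Omega^\circ_h,\qquad g\le\gamma_h^\circ\le\kappa g .$$

Here $X^\circ$ is orthogonally decomposable and $1\le H^*\le H$. As in [3], let all components have the same prior, $c_h=c$. We measure its strength by $\tau=c^{-1/(N-1)}$.

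**Theorem 3.** *Let $N\ge3$. There are constants $C_0,C_1$, depending only on $N,H,\kappa$, with the following property. Suppose that*

$$g\ge C_0(\sqrt K+\tau),\qquad\text{and either }H=H^*\text{ or }\tau\ge C_0\sqrt K.\tag{16}$$

*Let $1\le t\le\sqrt K$. Then, with probability at least $1-C_1e^{-t^2/2}$, the power iteration started at the factors of each $\Omega_h^\circ$ converges to a singular pair $(\gamma_h,\Omega_h)$ of $Z$, and every VB estimator satisfies*

$$\Big\|\widehat X-\sum_{h=1}^{H^*}\eta_c(\gamma_h)\Omega_h\Big\|\le C_1(t+b),\qquad\|\widehat X-X^*\|\le C_1(\sqrt K+\tau).\tag{17}$$

**Accuracy and Generalization Error:** Suppose that $g$ is of order $\sqrt K$, which is the order of $\|\mathcal E\|_{\rm op}$, and that $b$ is bounded. By Eq.(13), each weight is then shrunk by an amount of order $\sqrt K$, whereas the first error in Eq.(17) stays bounded. The rule (8) is therefore asymptotically exact in this regime, including its correction $\Delta_h$.

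When $\tau=O(\sqrt K)$, the second bound gives a squared error $O(K)$, which is the order of the number of parameters. It covers both the necessary and the redundant components in the sense of [3].

## 4 Conclusions

We have extended the analytic solution of VB matrix factorization to CP factorization of any order. An inequality on unfoldings gave the exact global posterior when the surviving singular components have tensor rank one. It also gave the estimator, up to a dimension-free error, for nearly orthogonal signals in noise.

The constants in Theorem 3 are not sharp, and that theorem concerns the global minimizer rather than the output of an algorithm. Strongly correlated signals in noise, and redundant components under a flat prior, are left for future study.

## Appendix

### A The Scalar Problem

We omit the subscript $c$.

**Lemma 1.** *The rule (8) is well defined and strictly increasing for $\gamma>\underline\gamma$. The function $\psi$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. For $\gamma\ge0$, the point $\eta(\gamma)$ minimizes $\psi(x)-2\gamma x$, uniquely if $\gamma\ne\underline\gamma$. With $u=\gamma\eta(\gamma)$, we have $\psi(\eta(\gamma))=\Psi(u)$, and this value is attained in Eq.(14) at*

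$$q_n=u+M_n-z(u),\qquad p_n=u/(u+M_n).\tag{18}$$

*Proof.* By Eq.(6), $z(u)$ is analytic and unbounded, with $0<z'(u)<1$. Hence

$$x(u)=\Big\{z(u)\prod_n\frac u{u+M_n}\Big\}^{1/2}$$

increases from $0$ to $\infty$. For $u>0$, it has a positive derivative and equals $u/\Gamma(u)$.

Let $J(q,p)$ be the objective in Eq.(14). For $u>0$, the function $J-u\log(c^2\prod_nq_np_n)$ is convex in $(\log q,\log p)$. Its stationarity conditions are

$$c^2\prod_kq_k+q_n-M_n=u,\qquad M_np_n/(1-p_n)=u.$$

The point (18) solves them, is feasible for $x(u)$, and has $J=\Psi(u)$. Therefore $\psi(x)-2u\log x$ is minimized at $x(u)$, and

$$\psi(x(u))=\Psi(u),\qquad\psi'(x(u))=2u/x(u)=2\Gamma(u).\tag{19}$$

For $u=0$, the point (18) minimizes $J$ without any constraint, so the first identity still holds. This proves the regularity of $\psi$.

Next, $\Gamma(u)\le\gamma$ holds if and only if $u^{2-N}\gamma^{-2}\prod_n(u+M_n)\le z(u)$. By Eq.(6), this says that all brackets in Eq.(9) are positive and its left-hand side is at least one. Each bracket is concave in $(\log u,\log\gamma)$. Taking logarithms shows that the condition defines a convex set in these variables. Thus $\log\Gamma$ is convex in $\log u$. It is also analytic, and $\Gamma(u)^2>u$.

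If $N=2$, then $\Gamma$ has a finite positive limit at zero and so is strictly increasing. Hence $\psi$ is strictly convex with $\psi'(0+)=2\underline\gamma$, and the lemma follows.

If $N\ge3$, then $\Gamma$ diverges at both ends. Hence $\psi$ is strictly concave up to some $\bar x>0$ and strictly convex afterwards. Consider

$$\chi(x)=\psi(x)-\psi(0)-x\psi'(x),\qquad\text{so that}\qquad\chi(x(u))=\Psi(u)-\Psi(0)-2u .$$

It starts at zero and has derivative $-x\psi''(x)$. For $x\ge\bar x$, convexity gives $\chi(x)\le\psi(\bar x)-\psi(0)-\bar x\psi'(x)$, which tends to $-\infty$. So $\chi$ has exactly one positive zero $x(\underline u)$, and this zero exceeds $\bar x$. In particular, $\Gamma$ increases strictly beyond $\underline u$.

The slope $(\psi(x)-\psi(0))/x$ has derivative $-\chi(x)/x^2$, so its minimum is $\psi'(x(\underline u))=2\underline\gamma$. Consequently, zero minimizes $\psi(x)-2\gamma x$ exactly when $\gamma\le\underline\gamma$, and uniquely when $\gamma<\underline\gamma$. For $\gamma>\underline\gamma$, the minimizer must be the unique solution of $\psi'(x)=2\gamma$ in the convex part. By Eq.(19), this is $\eta(\gamma)$. ∎

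### B Proof of Theorem 2

We use three classical results.

**Proposition 1 (Hadamard, Oppenheim)** [15, Section 7.8]. *For positive semidefinite $S$ and $B$, we have $\det B\le\prod_hB_{hh}$ and $\det(S\bullet B)\ge\det S\prod_hB_{hh}$.*

**Proposition 2 (Gel'fand-Naimark)** [16, Theorem III.4.5]. *Let $P$ and $W$ be invertible, and let $P'=WP$ or $P'=PW^\top$. Then $(\log s_h(P')-\log s_h(P))_h$ is majorized by $(\log s_h(W))_h$.*

In particular, each ratio $s_h(P')/s_h(P)$ lies between the extreme singular values of $W$. Also, whenever $f(e^y)$ is convex in $y$,

$$\sum_hf\big(s_h(P')^2/s_h(P)^2\big)\le\sum_hf\big(s_h(W)^2\big).\tag{20}$$

**Reduction to Moments:** Let

$$\widehat A_n=\mathbb EA_n,\qquad G_n=\widehat A_n^\top\widehat A_n,\qquad Q_n=\mathbb EA_n^\top A_n,\qquad S_n=Q_n-G_n.$$

Finite divergence implies that these moments exist and that $S_n\succ0$. Let $\tilde r_n$ be the Gaussian law with mean $\widehat A_n$ and independent rows of covariance $S_n/M_n$. Since $\log(\tilde r_n/\phi_n)$ is affine in $A_n$ and $A_n^\top A_n$,

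$$2\mathrm{KL}(r_n\|\phi_n)=2\mathrm{KL}(r_n\|\tilde r_n)+d_n,\qquad d_n=\operatorname{tr}Q_n-M_nH-M_n\log\det(S_n/M_n).$$

Let $\mathcal J$ be the complement of $\mathcal I$, and let $C=\operatorname{diag}(c_h)$. Write $Q_{\mathcal I}$ and $G_{\mathcal I}$ for the Hadamard products over $n\in\mathcal I$, and similarly for $\mathcal J$. Independence gives

$$\mathbb E\|X\|^2=\operatorname{tr}(Q_{\mathcal I}CQ_{\mathcal J}C),\qquad s_h(\widehat X_{(\mathcal I)})=s_h(G_{\mathcal I}^{1/2}CG_{\mathcal J}^{1/2}).$$

Thus replacing $r_n$ by $\tilde r_n$ does not increase $F$. As $d_n$ has compact sublevel sets in $(\widehat A_n,S_n)$, a VB posterior exists.

It now suffices to prove

$$\operatorname{tr}(Q_{\mathcal I}CQ_{\mathcal J}C)+\sum_nd_n\ge\sum_h\psi_{c_h}\big(s_h(G_{\mathcal I}^{1/2}CG_{\mathcal J}^{1/2})\big)\tag{21}$$

for all $H\times H$ matrices $G_n\succeq0$ and $S_n\succ0$, with $Q_n=G_n+S_n$. By continuity, we may assume $G_n\succ0$.

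**From Hadamard Products to Matrix Products:** Number the modes of $\mathcal I$ as $1,\dots,k$. Their sizes need not be ordered in this step. Put

$$T_j=G_1\bullet\cdots\bullet G_j\bullet Q_{j+1}\bullet\cdots\bullet Q_k\qquad(0\le j\le k).$$

These matrices are positive definite, with $T_0=Q_{\mathcal I}$ and $T_k=G_{\mathcal I}$. Let $B_j$ be the Hadamard product of the factors of $T_j$ other than $G_j$ (the all-ones matrix if $k=1$), and let $b_j=\prod_h(B_j)_{hh}>0$. Then

$$T_{j-1}=Q_j\bullet B_j,\qquad T_{j-1}-T_j=S_j\bullet B_j\succeq0 .$$

For $j\ge2$, let $V_j$ be the square root of the diagonal part of $Q_j$. Put $D=V_2\cdots V_k$ and $V_1=(D^{-1}T_0D^{-1})^{1/2}$. For every $j$, the matrices $V_j^2$ and $Q_j$ have the same diagonal. Moreover,

$$\det T_{j-1}\le b_j\det V_j^2 .$$

This is an identity for $j=1$, and it is Hadamard's inequality for $j\ge2$.

Put $L_0=V_1\cdots V_k$ and $L_j=T_j^{1/2}$ for $j\ge1$, so that $L_j^\top L_j=T_j$ for all $j$. Let $W_j=L_jL_{j-1}^{-1}$. Then $I_H-W_j^\top W_j=L_{j-1}^{-\top}(S_j\bullet B_j)L_{j-1}^{-1}$ is positive semidefinite, and Oppenheim's inequality gives

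$$\det(I_H-W_j^\top W_j)\ge\frac{b_j\det S_j}{\det T_{j-1}}\ge\frac{\det S_j}{\det V_j^2}>0 .$$

Hence all singular values of $W_j$ lie in $(0,1)$. Together with $\operatorname{tr}Q_j=\operatorname{tr}V_j^2$, the last display yields

$$d_j\ge\sum_h\ell_j\big(s_h(V_j)^2\big)-M_j\sum_h\log\big(1-s_h(W_j)^2\big).\tag{22}$$

The products $V_{\mathcal I}=V_1\cdots V_k$ and $W_{\mathcal I}=W_k\cdots W_1$ satisfy $V_{\mathcal I}^\top V_{\mathcal I}=Q_{\mathcal I}$ and $W_{\mathcal I}V_{\mathcal I}=G_{\mathcal I}^{1/2}$. Make the same construction for $\mathcal J$.

**From Matrix Products to Scalars:** Starting from $C$, multiply by one factor at a time to pass through

$$C\ \longrightarrow\ V_{\mathcal I}CV_{\mathcal J}^\top\ \longrightarrow\ W_{\mathcal I}V_{\mathcal I}CV_{\mathcal J}^\top W_{\mathcal J}^\top=G_{\mathcal I}^{1/2}CG_{\mathcal J}^{1/2}.$$

Let $q_{nh}$ be the factor by which the $h$-th squared singular value changes when $V_n$ is applied. Define $p_{nh}$ in the same way for $W_n$. Proposition 2 gives $q_{nh}>0$ and $0<p_{nh}<1$. By construction,

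$$\operatorname{tr}(Q_{\mathcal I}CQ_{\mathcal J}C)=\|V_{\mathcal I}CV_{\mathcal J}^\top\|^2=\sum_hc_h^2\prod_nq_{nh},\qquad s_h(G_{\mathcal I}^{1/2}CG_{\mathcal J}^{1/2})^2=c_h^2\prod_nq_{nh}p_{nh}.$$

Both $\ell_n(e^y)$ and $-\log(1-e^y)$ are convex. Eqs.(20) and (22) therefore imply

$$d_n\ge\sum_h\big[\ell_n(q_{nh})-M_n\log(1-p_{nh})\big].$$

Summing over $n$ and applying the definition (14) for each $h$ proves Eq.(21). ∎

### C Proof of Theorem 1

**Proposition 3 (von Neumann)** [17]. *Matrices $P,P'$ of the same size satisfy $\langle P,P'\rangle\le\sum_hs_h(P)s_h(P')$. Equality holds if and only if they have ordered SVDs with the same singular vectors.*

Let $r$ have finite free energy, and put $s_h=s_h(\widehat X_{(\mathcal I)})$, which vanishes for $h>H$. Theorem 2 and Proposition 3 give

$$F(r|Z)\ge\|Z\|^2+\sum_{h=1}^H\{\psi_{c_h}(s_h)-2\gamma_hs_h\}.$$

Lemma 1 now yields Eq.(10).

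Under Eq.(11), the moments of the $h$-th component are those in Eq.(18), with $u=u_h$ and $c=c_h$. Its mean is therefore $\widehat\gamma_h\Omega_h$, and its second moment plus twice its divergences equals $\Psi_{c_h}(u_h)$. The components are independent and have orthogonal means, so the cross terms in $\mathbb E\|X\|^2$ vanish. Finally, $\langle Z,\widehat X\rangle=\sum_hu_h$. Thus Eq.(10) is an equality.

Under the conditions for uniqueness, any minimizer must have $s_h=\widehat\gamma_h$ and must give equality in Proposition 3. Hence

$$\widehat X_{(\mathcal I)}=\sum_k(\widehat\gamma_k-\widehat\gamma_{k+1})P_k,$$

where $P_k$ is the sum of the outer products of the first $k$ pairs of singular vectors of $Z_{(\mathcal I)}$. A nonzero coefficient implies $\gamma_k>\gamma_{k+1}$, and then $P_k$ does not depend on the choice of SVD. This proves uniqueness.

It remains to prove Eq.(13). Drop the index $h$, and put $R=u\prod_{n\ge2}(1+M_n/u)=\gamma^2(1-\beta_1)$. Then

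$$\gamma\Delta=\gamma^2-K-u=\gamma^2\beta_1+(R-u-K).$$

Since $\beta_1$ is the smallest bracket in Eq.(9), we have $0<\beta_1\le(c^2\gamma^N\widehat\gamma^{N-2})^{-1/N}$. Expanding the product that defines $R$ gives

$$0\le R-u-K\le K_2R/u^2\le K_2/\widehat\gamma^2.$$

These two bounds prove Eq.(13). ∎

### D Proof of Theorem 3

Constants in $\lesssim$ and $O(\cdot)$ depend only on $N,H,\kappa$. The constant $C_0$ is chosen last. Put $\xi=t+b\le2\sqrt K$.

**Growth of the Scalar Cost:** Let $\tilde\psi(x)=\psi(x)-x^2/2$.

**Lemma 2.** *For all $x\ge0$, we have $\tilde\psi(x)\ge\tilde\psi(0)+\tau x$. There is also a constant $C'$, depending only on $N$, such that for $\gamma\ge C'(\sqrt K+\tau)$ the point $x_0=\eta(\gamma)$ lies in $[4\gamma/5,\gamma]$ and*

$$\tilde\psi(x)\ge\tilde\psi(x_0)+(2\gamma-x_0)(x-x_0)\qquad(x\ge0).\tag{23}$$

*Proof.* Put $\rho(x)=\psi(x)-x^2$. Substituting $m_n=q_np_n$ and $v_n=q_n(1-p_n)$ in Eq.(14) gives

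$$\rho(x)=\min\Big\{c^2\Big[\prod_n(m_n+v_n)-\prod_nm_n\Big]+\sum_n[m_n+\ell_n(v_n)]\ :\ c^2\prod_nm_n=x^2\Big\}.$$

The first bracket is a polynomial with nonnegative coefficients. So the objective increases in each $m_n$ and is convex in $(\log m,\log v)$. Hence $\rho$ is nondecreasing, and it is convex in $\log x$. Applying the inequality of arithmetic and geometric means to $\sum_nm_n$ gives

$$\rho(x)-\rho(0)\ge N(x/c)^{2/N}=Nx^{2/N}\tau^{2-2/N}.$$

This is at least $\tau x$ for $x\le2\tau$, while $x^2/2\ge\tau x$ for $x\ge2\tau$. The first claim follows.

For an upper bound, let $x^2\ge K$ and let $q^0$ be the optimal $q$ at zero, for which $c^2\prod_nq_n^0=z(0)<K$. In Eq.(14), choose $p_n=(32/33)^{1/N}$ and $q_n=q_n^0+a$, with $a\ge0$ fixed by the constraint. Then $a\le2(x/c)^{2/N}$ and $\ell_n(q_n)\le\ell_n(q_n^0)+a$. Therefore

$$\rho(x)-\rho(0)\le x^2/32+2Nx^{2/N}\tau^{2-2/N}+O(K)\le x^2/16$$

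for all $x\ge x_*$, where $x_*$ is a multiple of $\sqrt K+\tau$ depending only on $N$.

Let $x_0\ge x_*$ and $\lambda=x_0\rho'(x_0)$. Convexity in $\log x$ gives $0\le\lambda\le\rho(ex_0)-\rho(x_0)\le x_0^2/2$. We claim that

$$\rho(x)-\rho(x_0)-\rho'(x_0)(x-x_0)\ge-(x-x_0)^2/2 .$$

If $y=x/x_0\ge1/2$, the left-hand side is at least $\lambda(\log y-y+1)\ge-\lambda(y-1)^2$. If $y<1/2$, it is at least $\rho(0)-\rho(x_0)\ge-x_0^2/16$. The claim holds in both cases.

With $\gamma=\psi'(x_0)/2\in[x_0,5x_0/4]$, the claim reads $\psi(x)\ge\psi(x_0)+2\gamma(x-x_0)+(x-x_0)^2/2$. This gives $x_0=\eta(\gamma)$ and Eq.(23). By continuity, every $\gamma\ge5x_*/4$ arises in this way. ∎

**Construction of the Singular Pairs:** This step is a standard contraction argument for the power iteration (cf. [12, 13]). Regard $E=Z-X^\circ$ as a variable in $\mathcal G=\{E:\|E\|_{\rm op}\le\theta^2g\}$, where $\theta$ is small. Let $\mathcal B_h$ be the set of unit tuples $w$ with $\max_n\|\boldsymbol w_n-\boldsymbol\omega^\circ_{nh}\|\le\theta$. On this set, write

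$$Z[w]_n=\gamma_h^\circ\alpha_n(\boldsymbol\omega_{nh}^\circ+\boldsymbol\varepsilon_n),\qquad\alpha_n=\prod_{m\ne n}\langle\boldsymbol w_m,\boldsymbol\omega^\circ_{mh}\rangle\ge\tfrac12 .$$

The vector $\boldsymbol\varepsilon_n$ collects the contributions of $E$ and of the other components of $X^\circ$. Each other component carries $N-1\ge2$ inner products of size at most $\theta$. Hence $\|\boldsymbol\varepsilon_n\|\lesssim\theta^2$. Also, $\boldsymbol\varepsilon_n$ is $O(\theta)$-Lipschitz in $w$, and $O(1/g)$-Lipschitz in $E$ for the norm $\|\cdot\|_{\rm op}$.

Fix $\theta=\theta(N,H,\kappa)$ so small that the power iteration maps $\mathcal B_h$ into itself with Lipschitz constant at most $1/2$. It then converges to a unique fixed point $(\boldsymbol\omega_{nh}(E))_n$ in $\mathcal B_h$. This point is $O(1/g)$-Lipschitz in $E$ and equals $(\boldsymbol\omega^\circ_{nh})_n$ at $E=0$. Since $\|Z\|_{\rm op}\lesssim g$, the resulting singular pair satisfies

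$$\|\gamma_h\Omega_h-\gamma_h^\circ\Omega_h^\circ\|\lesssim\|E\|_{\rm op}.\tag{24}$$

**Near Orthogonality:** Let $f(E)$ be any of the $O(1)$ functions

$$g\,\langle\boldsymbol\omega_{nh},\boldsymbol\omega_{nk}\rangle\quad(h\ne k),\qquad\langle Z,\boldsymbol\omega_{1h_1}\otimes\cdots\otimes\boldsymbol\omega_{Nh_N}\rangle\quad(h_1,\dots,h_N\text{ not all equal}).\tag{25}$$

Each is $O(1)$-Lipschitz on $\mathcal G$ for the Frobenius norm. We show that each is odd under a symmetry of the noise.

Given $h$ and modes $n\ne n'$, let $O_m=I_{M_m}-2\boldsymbol\omega^\circ_{mh}\boldsymbol\omega_{mh}^{\circ\top}$ for $m\in\{n,n'\}$, and let $O_m=I_{M_m}$ otherwise. The involution $\mathcal O=\bigotimes_mO_m$ fixes $X^\circ$, and it preserves $\mathcal G$ and the law of $\mathcal E$. Changing the signs of two vectors in a fixed point gives another fixed point. By uniqueness, therefore,

$$\boldsymbol\omega_{mk}(\mathcal OE)=\pm O_m\boldsymbol\omega_{mk}(E),$$

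with the minus sign exactly for $(m,k)=(n,h)$ and $(n',h)$. For a function of the first kind, use its own $n,h$ and any $n'\ne n$. For one of the second kind, choose $n,n'$ with $h_n\ne h_{n'}$ and take $h=h_n$. In both cases, $f(\mathcal OE)=-f(E)$.

Extend $f$ to a function $f_1$ on all tensors with the same Lipschitz constant, and put $\tilde f(E)=\{f_1(E)-f_1(\mathcal OE)\}/2$. Then $\tilde f=f$ on $\mathcal G$, and $\tilde f(\mathcal E)$ has mean zero. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$ [18, Theorem 5.6]. So $|\tilde f(\mathcal E)|\lesssim t$ outside an event of that probability.

We also have $\|\mathcal E\|_{\rm op}\lesssim\sqrt K$ with probability at least $1-e^{-K}$ (cf. [19]). Indeed, this norm is at most twice the maximum over a product of $1/(2N)$-nets of the spheres. Such a product can be chosen with at most $(1+4N)^{2K}$ points, and a union bound applies.

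From now on, we work on the intersection of these events, which has the required probability. The actual $E=\mathcal E+X^*-X^\circ$ satisfies $\|E\|_{\rm op}\lesssim\sqrt K$, so it lies in $\mathcal G$ for large $C_0$. As $\|E-\mathcal E\|\le b$, every quantity in Eq.(25) is $O(\xi)$.

**Comparison with an Exactly Solvable Tensor:** Relabel so that $\gamma_1\ge\dots\ge\gamma_{H^*}$. By Eq.(24) and Lemma 2, both $\gamma_h$ and $x_h=\eta(\gamma_h)$ are of order $g$. Set $\gamma_h=x_h=0$ for $h>H^*$.

In each mode, the Gram matrix of $(\boldsymbol\omega_{nh})_h$ is $I_{H^*}+O(\xi/g)$. Multiplying by its inverse square root gives orthonormal vectors $\boldsymbol v_{nh}=\boldsymbol\omega_{nh}+O(\xi/g)$. Define

$$Z_0=\sum_{h\le H^*}\gamma_h\bigotimes_n\boldsymbol v_{nh},\qquad X_0=\sum_{h\le H^*}x_h\bigotimes_n\boldsymbol v_{nh},\qquad E_0=Z-Z_0 .$$

Replacing the vectors $\boldsymbol\omega_{nh}$ by $\boldsymbol v_{nh}$ changes these sums, and every contraction of $Z$, by $O(\xi)$. Eq.(24), the fixed-point equations and the bound on Eq.(25) thus give

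$$\|E_0\|_{\rm op}\lesssim\sqrt K,\qquad\big\|E_0[(\boldsymbol v_{mh})_m]_n\big\|\lesssim\xi,\qquad\Big|\Big\langle E_0,\bigotimes_n\boldsymbol v_{nh_n}\Big\rangle\Big|\lesssim\xi\tag{26}$$

for all $n$ and all $h,h_1,\dots,h_N\le H^*$.

Let $r$ be any VB posterior for $Z$, with mean $\widehat X$, and put $U=\widehat X-X_0$. Let $r_0$ be the posterior (11) for $Z_0$, whose mean is $X_0$. From $F(r|Z)\le F(r_0|Z)$, we obtain

$$F(r|Z_0)-F(r_0|Z_0)\le2\langle E_0,U\rangle .$$

Put $y_h=2\gamma_h-x_h\ge0$. For $h\le H^*$, Eq.(23) says that $y_h$ is a subgradient of $\tilde\psi$ at $x_h$. Subgradients are monotone and $\eta$ is strictly increasing here, so $(y_h)$ is nonincreasing. Fix a mode $n$, and let $s_h=s_h(\widehat X_{(\{n\})})$. Theorem 2, Proposition 3 and Lemma 2 give

$$\begin{aligned}F(r|Z_0)-\|Z_0\|^2&\ge\sum_h\tilde\psi(s_h)-\langle2Z_0-X_0,\widehat X\rangle+\tfrac12\|U\|^2-\tfrac12\|X_0\|^2\\&\ge\sum_h\{\tilde\psi(s_h)-y_hs_h-\tfrac12x_h^2\}+\tfrac12\|U\|^2\\&\ge\sum_h\{\psi(x_h)-2\gamma_hx_h\}+\tau\sum_{h>H^*}s_h+\tfrac12\|U\|^2 .\end{aligned}$$

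The first sum in the last line is $F(r_0|Z_0)-\|Z_0\|^2$. With $\delta=\max_ns_{H^*+1}(\widehat X_{(\{n\})})$, we conclude that

$$\tfrac12\|U\|^2+\tau\delta\le2\langle E_0,U\rangle.\tag{27}$$

Note that $\delta=0$ if $H=H^*$.

**Bound on the Noise Term:** In each mode, extend $(\boldsymbol v_{nh})_{h\le H^*}$ to an orthonormal system of at most $2H$ vectors whose span contains the columns of $\widehat A_n$. In the product system, $U$ has at most $(2H)^N$ coordinates $U_i$, where $i=(i_1,\dots,i_N)$. All corresponding coordinates of $E_0$ are $O(\sqrt K)$. So Eq.(27) already gives $\|U\|\lesssim\sqrt K\le g/C_0$.

If all entries of $i$ are at most $H^*$, or if $N-1$ of them share a value $h\le H^*$, then $|(E_0)_i|\lesssim\xi$ by Eq.(26).

For any other $i$, choose $n$ with $i_n>H^*$, and let $i'$ be the tuple of its remaining entries. In the mode-$n$ unfolding of $\widehat X$, take the rows $1,\dots,H^*,i_n$ and the distinct columns $(1,\dots,1),\dots,(H^*,\dots,H^*),i'$. They form a submatrix

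$$\begin{pmatrix}P&\boldsymbol p\\\boldsymbol q^\top&U_i\end{pmatrix}$$

within distance $\|U\|$ of $\operatorname{diag}(x_1,\dots,x_{H^*},0)$. All singular values of $P$ are of order $g$. The submatrix has norm $O(g)$ and smallest singular value at most $\delta$, so its determinant is $O(g^{H^*}\delta)$. Dividing by $\det P$ gives $|U_i-\boldsymbol q^\top P^{-1}\boldsymbol p|\lesssim\delta$. Therefore $|U_i|\lesssim\delta+\|U\|^2/g$.

Inserting both cases into Eq.(27), we obtain

$$\tfrac12\|U\|^2+\tau\delta\ \lesssim\ \xi\|U\|+\frac{\sqrt K}g\|U\|^2+\sqrt K\,\delta .$$

For large $C_0$, the conditions (16) absorb the last two terms into the left-hand side. Hence $\|U\|\lesssim\xi$. Since $\|X_0-\sum_hx_h\Omega_h\|\lesssim\xi$, the first bound in Eq.(17) follows.

Finally, $x_h\ge\sqrt K+\tau$ for $h\le H^*$ and large $C_0$, so Eq.(13) gives $0\le\gamma_h-x_h\le2\sqrt K+\tau$. Together with Eq.(24) and $b\le\sqrt K$, this proves the second bound. ∎
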